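\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\Nn}{\mathcal N}
\newcommand{\Hh}{\mathfrak H}
\DeclarePairedDelimiterXPP{\E}[1]{\mathbb E}{\lbrace}{\rbrace}{}{#1}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
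\newcommand{\zero}{\mathbf 0}
\newcommand{\Var}{\operatorname{Var}}

\title[Cluster representations and zero--one laws on trees]
{Cluster representations and zero--one laws for max-stable fields on rooted trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which branch-stationary max-stable fields on the rooted \(d\)-ary
tree, \(d<\infty\), are generated by an integrable cluster on the free
group. A field is a limit in distribution of cluster-generated fields if
and only if its tail measure satisfies an isoperimetric inequality. A
multiplicative cascade gives a cluster-generated field if and only if it
vanishes at infinity and a tree analogue of the extremal index is
positive. For the Gaussian branching random walk with \(d\geq2\), the
resulting critical edge variance lies strictly between \(8\log d\) and
\(8\log(2d-1)\). Thus, unlike on the integers, summability does not imply
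a mixed moving maxima representation. We also show that summability of
lognormal representers obeys a zero--one law on the \(d\)-ary tree only
when \(d=1\). In contrast, for continuous invariant variograms the
zero--one law holds on every locally compact second countable group,
which answers a question of Wang and Stoev.
\end{abstract}

\maketitle

\section{Introduction}

Let \(\A\) be an alphabet with \(1\leq d<\infty\) letters, and let
\(\T=\A^*\) be the tree of finite words, rooted at the empty word
\(\varnothing\). Consider a non-negative random field
\(Z=(Z_v)_{v\in\T}\) which is almost surely not identically zero and has
\(\E{Z_v}=1\) for all \(v\). It is a \emph{representer} of the max-stable
field \(\eta\) given by
\[
  \Pp\{\eta_v\leq 1/x_v,\ v\in K\}=\exp\{-\ell_K(x)\},
  \qquad
  \ell_K(x)=\E*{\max_{v\in K}x_vZ_v},
\]
where \(K\subset\T\) is finite and \(x\in(0,\infty)^K\); see
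\cite{deHaan}. The margins are unit Fr\'echet, and other Fr\'echet indices
are obtained by taking powers. Put \(B^uf=(f_{uv})_{v\in\T}\). Following
Hashorva and Novikov \cite{HN}, we call \(\eta\)
\emph{branch-stationary} if \(B^u\eta\) has the law of \(\eta\) for every
\(u\in\T\).

When \(d=1\), these fields are the stationary max-stable sequences. A
basic structure theorem then says that \(\eta\) has a mixed moving maxima
representation if and only if
\[
  S^+(Z)=\sum_{v\in\T}Z_v<\infty
  \qquad\text{almost surely};
\]
see \cite{WS,DK,DHS}. Moreover, moving maxima approximate every
stationary max-stable sequence, an idea going back to \cite{Deheuvels}.

The analogue of mixed moving maxima for \(d\geq2\) was introduced in
\cite[Section~3]{HN}. Let \(\G\supset\T\) be the free group on \(\A\).
A \emph{cluster} is a non-negative random field \(Q=(Q_g)_{g\in\G}\),
which we normalise by \(\sum_g\E{Q_g}=1\). It generates the
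branch-stationary max-stable field with
\begin{equation}
  \ell_K(x)=\sum_{g\in\G}\E*{\max_{v\in K}x_vQ_{gv}}.
  \label{eq:cluster-l}
\end{equation}
We call such a field \emph{cluster-generated}. Its representers are
summable \cite{HN}, and our subject is the converse. The classical proof
extends the sequence to \(\mathbb Z\) in the only possible way and
divides the representer by its sum. This is not available on a tree. A
point of \(\G\) has \(d\) parents, no translate \(g\T\) contains two of
them, and so \(\eta\) does not prescribe how the field behind one parent
depends on the field behind another.

\medskip
\noindent\textbf{Q1.}
\emph{Which branch-stationary max-stable fields can be approximated by
cluster-generated ones?}
\medskip

Theorem~\ref{thm:closure} answers this for all branch-stationary fields.
The only obstruction is the fact that a finite forest has fewer edges
than vertices. It takes the form of the inequality
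\[
  \sum_{a\in\A}\E*{\min\bigl(F(Z),F(B^aZ)\bigr)}\leq\E{F(Z)}
\]
for non-negative \(1\)-homogeneous functionals \(F\).

The leading example in \cite{HN} is the Gaussian branching random walk,
which is a special multiplicative cascade. For these models we can decide
exact representability.

\medskip
\noindent\textbf{Q2.}
\emph{When is the max-stable field of a multiplicative cascade
cluster-generated?}
\medskip

By Theorem~\ref{thm:cascade}, this happens if and only if \(Z_v\to0\)
almost surely as \(|v|\to\infty\) and
\begin{equation}
  \theta=\E*{\sup_{v\in\T}Z_v-\sum_{a\in\A}\sup_{v\in a\T}Z_v}
  \label{eq:theta}
\end{equation}
is strictly positive. For \(d=1\), \eqref{eq:theta} is the formula of
\cite{BS} for the extremal index. For \(d\geq2\), it can be negative. The
Gaussian branching random walk with edge variance \(\Delta\) becomes
summable on \(\T\) at \(\Delta=8\log d\), and its Gaussian extension to
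\(\G\) becomes summable at \(\Delta=8\log(2d-1)\); for the latter see
\cite[Example~1.1]{AIM}. We show that, for \(d\geq2\), cluster
representations appear at a third critical value strictly between these
two.

The last question concerns summability itself. Let
\(Z=\exp\{W-\Var(W)/2\}\), where \(W\) is centred Gaussian with
stationary increments, as in \cite{KSH}. Wang and Stoev
\cite[Question~6.2]{WS} asked whether the probability that \(Z\) is
integrable over the line must be zero or one, that is, whether a
Brown--Resnick process is always purely conservative or purely
dissipative. A counterexample on a tree in which each vertex has
infinitely many children is given in \cite[Section~3]{HN}. There the
first generation alone decides convergence, which cannot happen for a
finite alphabet.

\medskip
\noindent\textbf{Q3.}
\emph{Does the lognormal zero--one law hold on finitely branching trees,
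and does it hold on groups?}
\medskip

We prove that it fails for every \(d\geq2\) (Theorem~\ref{thm:tree}),
and that for continuous variograms it holds on every locally compact
second countable group (Theorem~\ref{thm:group}). The closest earlier
results are stated for nonsingular Gaussian actions. For a general group,
\cite[Theorem~B]{AIM} gives the dichotomy for \(tW\) at every \(t>0\)
except possibly one critical value, and \cite[Theorem~D]{AIM} covers all
\(t\) for evanescent actions with mixing linear part. On \(\mathbb Z\),
it is proved in \cite{DL} whenever the linear part has no invariant
vector, which essentially settles that group. The last two results use a
splitting of the Gaussian space. Our argument uses log-concavity instead
and needs no assumption on the linear part.

Sections~\ref{sec:limits}, \ref{sec:cascades} and \ref{sec:01} treat Q1,
Q2 and Q3 in turn. All proofs are deferred to Section~\ref{sec:proofs}.

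\section{Characterisation of limits of cluster-generated fields}
\label{sec:limits}

Let \(\F=[0,\infty)^\T\) and \(\F^\circ=\F\setminus\{\zero\}\). For
\(\beta\in\{0,1\}\), denote by \(\Hh_\beta\) the class of measurable
\(\beta\)-homogeneous maps \(F:\F\to[0,\infty]\) with \(F(\zero)=0\). The
tail measure
\[
  \nu(A)=\int_0^\infty\Pp\{rZ\in A\}r^{-2}\dd r,
  \qquad A\subset\F^\circ\text{ measurable},
\]
is \(\sigma\)-finite, depends only on the law of \(\eta\), and satisfies
\begin{equation}
  \int p\,\one_{\{F>1\}}\dd\nu=\E{p(Z)F(Z)},
  \qquad p\in\Hh_0,\quad F\in\Hh_1.
  \label{eq:radial}
\end{equation}
From now on \(\eta\) is branch-stationary. By \cite[Section~2]{HN}, this
is equivalent to each of the identities
\begin{equation}
  \E{F(B^uZ)}=\E{F(Z)},
  \qquad
  \nu\bigl((B^u)^{-1}A\bigr)=\nu(A),
  \label{eq:stat}
\end{equation}
required for all \(u\in\T\), \(F\in\Hh_1\) and measurable
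\(A\subset\F^\circ\). Write \(Q^{[g]}=(Q_{gv})_{v\in\T}\). By
\cite[Section~3]{HN}, the cluster \(Q\) generates \(\eta\) in the sense
of \eqref{eq:cluster-l} exactly when
\begin{equation}
  \E{F(Z)}=\sum_{g\in\G}\E{F(Q^{[g]})},
  \qquad F\in\Hh_1.
  \label{eq:cluster}
\end{equation}

A \emph{pointer rule} is a family \((p_a)_{a\in\A}\) in \(\Hh_0\) such
that \(0\leq p_a(f)\leq\one_{\{B^af\neq\zero\}}\) and
\begin{equation}
  \sum_{a\in\A}
  \E*{p_a(Z)F(Z)+\bigl(1-p_a(Z)\bigr)F(B^aZ)}
  \leq\E{F(Z)},
  \qquad F\in\Hh_1.
  \label{eq:pointer}
\end{equation}
One should think of \(p_a(f)\) as the probability that the edge from the
root to \(a\) is directed away from the root, given that the field is
\(f\). Then \eqref{eq:pointer} says that the conditional mean number of
edges of \(\G\) directed out of a vertex is at most one.

\begin{theorem}
\label{thm:closure}
For a branch-stationary max-stable field \(\eta\) on \(\T\) with
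representer \(Z\), the following are equivalent:
\begin{enumerate}[(i)]
\item \(\eta\) is a limit, in finite-dimensional distributions, of
cluster-generated fields;
\item for every \(F\in\Hh_1\),
\begin{equation}
  \sum_{a\in\A}\E*{\min\bigl(F(Z),F(B^aZ)\bigr)}\leq\E{F(Z)};
  \label{eq:iso}
\end{equation}
\item there exists a pointer rule.
\end{enumerate}
In this case, for every \(n\geq1\) there is a cluster-generated field
whose functions \(\ell_K^{(n)}\) satisfy, for all \(K\) and \(x\),
\begin{equation}
  0\leq\ell_K^{(n)}(x)-\ell_K(x)\leq\frac1n\sum_{v\in K}|v|x_v.
  \label{eq:rate}
\end{equation}
\end{theorem}

\begin{remark}
If \(\E{F(Z)}<\infty\), then \eqref{eq:iso} can be written as
\[
  \sum_{a\in\A}\E*{|F(B^aZ)-F(Z)|}\geq(2d-2)\,\E{F(Z)},
\]
and \(2d-2\) is the edge-isoperimetric constant of the Cayley tree of
\(\G\). The condition is void for \(d=1\). The equivalence of (ii) and
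(iii) is a measurable, fractional form of Hakimi's theorem on
orientations of finite graphs \cite{Hakimi}. Averaging along the
pointers, which gives \eqref{eq:rate}, is familiar from the study of
amenable equivalence relations on trees \cite{Adams}.
\end{remark}

\section{Cluster representations of cascades}
\label{sec:cascades}

Put \(M(f)=\sup_{v\in\T}f_v\). For bounded \(f\in\F\), let
\[
  J^+(f)=M(f)-\max_{a\in\A}M(B^af),
  \qquad
  J^-(f)=\sum_{a\in\A}M(B^af)-\max_{a\in\A}M(B^af),
\]
and set \(J^\pm(f)=0\) otherwise. Both maps belong to \(\Hh_1\), and
\(J^+(f)\leq f_\varnothing\). We say that \(Z\) \emph{vanishes at
infinity} if \(Z_v\to0\) almost surely as \(|v|\to\infty\). In that case
the \emph{branch extremal index} \eqref{eq:theta} equals
\[
  \theta=\E{J^+(Z)}-\E{J^-(Z)}\in[-\infty,1]
\]
and does not depend on the representer. It gives a necessary condition
for arbitrary branch-stationary fields.

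\begin{proposition}
\label{prop:theta}
\begin{enumerate}[(i)]
\item If a cluster \(Q\) generates \(\eta\), then \(S^+(Z)<\infty\)
almost surely and
\[
  \theta\geq\E*{\max_{g\in\G}Q_g}>0.
\]
\item If \(Z\) vanishes at infinity and \((p_a)\) is a pointer rule, then
\[
  \theta\geq\E*{J^+(Z)\sum_{a\in\A}p_a(Z)}\geq0.
\]
\end{enumerate}
\end{proposition}

Let \(\xi=(\xi_a)_{a\in\A}\) be a non-negative random vector with
\(\E{\xi_a}=1\) for every \(a\), and take independent copies
\((\xi_{u,a})_{a\in\A}\), \(u\in\T\). The associated \emph{cascade} is
\[
  Z_\varnothing=1,\qquad Z_{ua}=Z_u\xi_{u,a}.
\]
Its max-stable field is branch-stationary \cite[Section~2.2]{HN}. The
coordinates of \(\xi\) may be dependent, may have different laws, and may
vanish. No further moments are assumed.

\begin{theorem}
\label{thm:cascade}
Let \(Z\) be a cascade on \(\T\).
\begin{enumerate}[(i)]
\item The field \(\eta\) is cluster-generated if and only if \(Z\)
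vanishes at infinity and \(\theta>0\).
\item If \(Z\) vanishes at infinity, then \(\eta\) is a limit of
cluster-generated fields if and only if \(\theta\geq0\).
\end{enumerate}
\end{theorem}

The Gaussian branching random walk with edge variance \(\Delta>0\) is the
cascade in which the variables \(\log\xi_a\) are independent and normal,
with mean \(-\Delta/2\) and variance \(\Delta\). Since
\[
  \E*{\sum_{|v|=n}Z_v^{1/2}}=\bigl(de^{-\Delta/8}\bigr)^n,
\]
it is almost surely summable for \(\Delta>8\log d\).

\begin{corollary}
\label{cor:brw}
Let \(d\geq2\). There is a number \(\Delta_d\) with
\[
  8\log d<\Delta_d<8\log(2d-1)
\]
such that the max-stable field of the Gaussian branching random walk is
cluster-generated if and only if \(\Delta>\Delta_d\), and is a limit of
cluster-generated fields if and only if \(\Delta\geq\Delta_d\). The
number \(\Delta_d\) is the unique zero of \(\Delta\mapsto\theta\) on
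\((8\log d,\infty)\).
\end{corollary}

For \(\Delta_d<\Delta<8\log(2d-1)\), the same max-stable field on \(\T\)
therefore has two very different stationary extensions to \(\G\). The
Brown--Resnick extension with independent edge increments is conservative
by \cite[Example~1.1]{AIM}, while the extension constructed here is a
mixed moving maxima field.

\begin{example}
Let \(d=2\) and \(0<q<1/2\). Let the two multipliers be independent,
equal to \(1/q\) with probability \(q\) and to zero otherwise. The
support of \(Z\) is a subcritical Galton--Watson tree. The probabilities
\(r_n=\Pp\{M(B^aZ)\geq q^{-n}\}\) satisfy \(r_1=q\) and
\(r_{n+1}=q(2r_n-r_n^2)\), and
\[
  \theta=(1-q)^2-q-(1-q)\sum_{n\geq2}q^{-n}r_n^2.
\]
Since \(r_n\) is of exact order \((2q)^n\), we have \(\theta=-\infty\)
for \(1/4\leq q<1/2\). Hence even a representer with almost surely finite
support may give a field that cannot be approximated by cluster-generated
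fields. On the other hand, \(\theta\to1\) as \(q\to0\), so the field is
cluster-generated for small \(q\).
\end{example}

\begin{remark}
The sufficiency of \(\theta>0\) is proved only for cascades. For general
branch-stationary fields, Theorem~\ref{thm:closure} decides
approximability, but we do not have a criterion for exact
representability.
\end{remark}

\section{Zero--one laws for lognormal representers}
\label{sec:01}

In this section \(W\) is a centred Gaussian field which vanishes at the
identity of its index set, and
\[
  \Gamma(s,t)=\E{(W_s-W_t)^2},
  \qquad
  Z_t=\exp\{W_t-\Var(W_t)/2\}.
\]

\begin{theorem}
\label{thm:group}
Let \(\mathsf G\) be a locally compact second countable group with left
Haar measure \(\lambda\). Suppose that \((W_t)_{t\in\mathsf G}\) is
jointly measurable, that \(\Gamma\) is continuous, and that
\(\Gamma(gs,gt)=\Gamma(s,t)\) for all \(g,s,t\in\mathsf G\). Then
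\[
  \Pp\left\{\int_{\mathsf G}Z_t\,\lambda(\dd t)<\infty\right\}\in\{0,1\}.
\]
\end{theorem}

The choice \(\mathsf G=\mathbb R\) answers the question in \cite{WS}. The
theorem also covers \(\mathbb R^k\), \(\mathbb Z^k\) and the free group
\(\G\). It does not pass from \(\G\) to its submonoid \(\T\). Recall from
\cite[Section~2.1]{HN} that a lognormal representer on \(\T\) gives a
branch-stationary field if and only if
\begin{equation}
  \Gamma(uv,uw)=\Gamma(v,w),
  \qquad u,v,w\in\T.
  \label{eq:prefix}
\end{equation}

\begin{theorem}
\label{thm:tree}
If \(d=1\), then \(\Pp\{S^+(Z)<\infty\}\in\{0,1\}\) for every lognormal
representer satisfying \eqref{eq:prefix}. If \(2\leq d<\infty\), then for
every \(p\in(0,1)\) there is a lognormal representer satisfying
\eqref{eq:prefix} with
\[
  \Pp\{S^+(Z)<\infty\}=p.
\]
\end{theorem}

As in the infinitely branching example of \cite{HN}, convergence in our
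example is decided by a single normal variable. The new point is that
this variable acts through the number of ways of interlacing two kinds of
letters. We balance this number against a Gaussian sequence whose
variogram has long plateaux.

\section{Proofs}
\label{sec:proofs}

We first turn a pointer rule into an extension of \(\nu\) to the free
group. The tool is a tree-indexed Markov chain, as used for free groups
in \cite{Bowen}. For extensions of semigroup actions in the topological
setting, see \cite{BBD}.

Let \(\rho(f)=\frac12\sum_v(2d)^{-|v|}f_v\). Then \(\E{\rho(Z)}=1\) and
\(\rho(B^af)\leq2d\rho(f)\), so we may discard the \(\nu\)-null set
\(\{\rho=\infty\}\). For each \(a\in\A\) there is a Markov kernel
\(\Lambda_a\) on \(\F^\circ\) which commutes with scalar multiplication,
such that \(\Lambda_a(f,\cdot)\) is carried by \((B^a)^{-1}\{f\}\) and
\begin{equation}
  \int_{\{B^af\neq\zero\}}H(f)\,\nu(\dd f)=\int\Lambda_aH\,\dd\nu,
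  \qquad H\geq0.
  \label{eq:kernel}
\end{equation}
Indeed, in polar coordinates with radius \(\rho(B^af)\), the measure on
the left is the product of \(r^{-2}\dd r\) and a probability measure. We
disintegrate the latter over \(B^af\), extend by scaling, and use
\eqref{eq:stat}.

For any family \((p_a)\) in \(\Hh_0\) with values in \([0,1]\), put
\[
  p_{a^{-1}}=\Lambda_a(1-p_a),
  \qquad
  p_\varnothing=1-\sum_{a\in\A}(p_a+p_{a^{-1}}).
\]
By \eqref{eq:radial} and \eqref{eq:kernel}, the left-hand side of
\eqref{eq:pointer} equals
\begin{equation}
  \E*{\bigl(1-p_\varnothing(Z)\bigr)F(Z)}.
  \label{eq:load}
\end{equation}
Thus \eqref{eq:pointer} holds if and only if \(p_\varnothing\geq0\)
\(\nu\)-almost everywhere. For a pointer rule, \(p(f)=(p_s(f))_s\) is
therefore a probability vector on
\(\mathcal S=\A\cup\A^{-1}\cup\{\varnothing\}\). Exceptional null sets
can be taken scale-invariant and will be ignored.

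Fix a pointer rule. Give \(\mathcal X=\F^\circ\times\mathcal S\) the
measure \(m(\dd f,s)=p_s(f)\nu(\dd f)\), and add an absorbing state
\(\dagger\). For \(a\in\A\), define two transition kernels.
\begin{itemize}
\item The kernel \(P_a\) sends \((f,s)\) to \(\dagger\) if
\(B^af=\zero\). Otherwise it sends it to \((f',s')\) with \(f'=B^af\).
If \(s\neq a\), then \(s'=a^{-1}\). If \(s=a\), then \(s'\) is drawn from
\(p(f')\) conditioned on \(s'\neq a^{-1}\).
\item The kernel \(P_{a^{-1}}\) sends \((f',s')\) to \((f,s)\) as
follows. If \(s'\neq a^{-1}\), then \(f\) is drawn from
\(\Lambda_a(f',\cdot)\) biased by \(p_a\), and \(s=a\). If \(s'=a^{-1}\),
then \(f\) is drawn from \(\Lambda_a(f',\cdot)\) biased by \(1-p_a\), and
\(s\) is drawn from \(p(f)\) conditioned on \(s\neq a\).
\end{itemize}
On \(\mathcal X\times\mathcal X\) we have
\begin{equation}
  m(\dd x)P_a(x,\dd x')=m(\dd x')P_{a^{-1}}(x',\dd x),
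  \label{eq:reverse}
\end{equation}
since both sides equal \(\nu(\dd f')\Lambda_a(f',\dd f)\) multiplied by
\[
  \one_{\{s\neq a,\ s'=a^{-1}\}}\,p_s(f)
  +
  \one_{\{s=a,\ s'\neq a^{-1}\}}\,
  \frac{p_a(f)p_{s'}(f')}{1-p_{a^{-1}}(f')}.
\]
Let \(\mu\) be the \(\sigma\)-finite distribution of the Markov chain
\(\omega=(\omega_g)_{g\in\G}\) in which \(\omega_\varnothing\) has
distribution \(m\), and \(\omega_{gt}\) is drawn from
\(P_t(\omega_g,\cdot)\) whenever \(t\in\A\cup\A^{-1}\) and
\(|gt|=|g|+1\). The kernels commute with scaling of the fields. Hence
\begin{equation}
  \mu=\int_0^\infty\Pp\{r\widehat\omega\in\cdot\}\,r^{-2}\dd r,
  \label{eq:muradial}
\end{equation}
where \(\widehat\omega\) is the chain started from the field \(Z\) and a
pointer with law \(p(Z)\).

The set \(V=\{g:\omega_g\neq\dagger\}\) is a subtree containing
\(\varnothing\). For \(g\in V\), write
\[
  \omega_g=(f^g,s^g),\qquad Y_g=f^g_\varnothing,\qquad \pi(g)=gs^g,
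\]
and put \(Y_g=0\) for \(g\notin V\). We say that \(g\) \emph{points to}
\(\pi(g)\). The sequence \((\pi^j(g))_{j\geq0}\) is the \emph{pointer
path} from \(g\), and it \emph{stops} if it reaches a fixed point of
\(\pi\). Finally, let \(B^g\omega=(\omega_{gh})_{h\in\G}\).

\begin{lemma}
\label{lem:ext}
The following hold, the first two \(\mu\)-almost everywhere.
\begin{enumerate}[(i)]
\item \(Y^{[g]}=f^g\) for \(g\in V\), and \(Y^{[g]}=\zero\) for
\(g\notin V\).
\item \(\pi(V)\subset V\), and of two neighbours in \(V\) exactly one
points to the other.
\item For every \(g\in\G\), the shift \(B^g\) maps the restriction of
\(\mu\) to \(\{g\in V\}\) onto its restriction to \(\{g^{-1}\in V\}\).
\end{enumerate}
\end{lemma}

\begin{proof}
By construction, if \(g\in V\), then \(ga^{-1}\in V\) for all \(a\in\A\).
Moreover, \(ga\in V\) exactly when \(B^af^g\neq\zero\), and then
\(f^{ga}=B^af^g\). This gives (i). Assertion (ii) follows from the
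definition of the kernels and from
\(p_a(f)\leq\one_{\{B^af\neq\zero\}}\). Given two states in
\(\mathcal X\) at the ends of an edge, the chain evolves outwards
independently on its two sides. So \eqref{eq:reverse} gives (iii) when
\(|g|=1\). The general case follows by induction on \(|g|\), since \(V\)
is connected.
\end{proof}

Summing (iii) over \(g\) yields the mass transport identity (compare
\cite[Chapter~8]{LP})
\begin{equation}
  \int\sum_{g\in V}\Phi(\omega,g)\,\dd\mu
  =
  \int\sum_{g\in V}\Phi(B^g\omega,g^{-1})\,\dd\mu,
  \qquad\Phi\geq0.
  \label{eq:mtp}
\end{equation}
If \(\Phi\) is \(1\)-homogeneous in \(\omega\), the same identity holds
with \(\mu\) replaced by the law of \(\widehat\omega\). To see this,
apply \eqref{eq:mtp} to \(\one_{\{\Phi>1\}}\) and use
\eqref{eq:muradial}.

\begin{lemma}
\label{lem:clusters}
If a pointer rule exists, then there are cluster-generated fields
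satisfying \eqref{eq:rate}. If, in addition, the pointer path of
\(\widehat\omega\) from \(\varnothing\) stops almost surely, then
\(\eta\) is cluster-generated.
\end{lemma}

\begin{proof}
We work with \(\widehat\omega\). Let \(w(g,h)\), \(g,h\in V\), be a
stochastic matrix which depends on the configuration in a
scale-invariant and shift-equivariant way. Extend it by zero and set
\(Q_g=Y_gw(g,\varnothing)\). For \(F\in\Hh_1\), mass transport with
\(\Phi(\omega,h)=F\bigl((Y_vw(v,h))_{v\in\T}\bigr)\) and
Lemma~\ref{lem:ext}(i) give
\begin{equation}
  \sum_{g\in\G}\E{F(Q^{[g]})}
  =
  \E*{\sum_{h\in V}F\bigl((Z_vw(v,h))_{v\in\T}\bigr)}.
  \label{eq:weights}
\end{equation}
The choice \(F(f)=f_\varnothing\) shows that \(Q\) is a cluster.

First take \(w(g,h)=n^{-1}\#\{0\leq j<n:\pi^j(g)=h\}\). By
Lemma~\ref{lem:ext}(ii), the rows of two neighbours are at total
variation distance at most \(1/n\). Thus
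\(\sum_h(w(v,h)-w(\varnothing,h))^+\leq|v|/n\) for \(v\in V\), and
\[
  \max_{v\in K}x_vZ_v
  \leq
  \sum_{h\in V}\max_{v\in K}x_vZ_vw(v,h)
  \leq
  \max_{v\in K}x_vZ_v+\frac1n\sum_{v\in K}|v|x_vZ_v.
\]
Taking expectations proves \eqref{eq:rate}.

If the pointer path from \(\varnothing\) stops at \(o\), then by
Lemma~\ref{lem:ext}(ii) and connectedness all pointer paths in \(V\) stop
at \(o\). With \(w(g,h)=\one_{\{h=o\}}\), identity \eqref{eq:weights}
becomes \eqref{eq:cluster}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
All three conditions depend only on \(\nu\). After tilting by \(\rho(Z)\)
and dividing by it, we may assume that \(\rho(Z)=1\) almost surely.
Lemma~\ref{lem:clusters} shows that (iii) implies (i) and
\eqref{eq:rate}.

We next prove that (i) implies (ii). We may assume \(\E{F(Z)}<\infty\).
Suppose first that \(Q\) generates \(\eta\), and put \(y_g=F(Q^{[g]})\).
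By \eqref{eq:cluster}, \(\sum_gy_g<\infty\) almost surely. For \(t>0\),
the finite set \(\{g:y_g>t\}\) spans a forest, which has no more edges
than vertices. Integration over \(t\) gives
\[
  \sum_{g\in\G}\sum_{a\in\A}\min(y_g,y_{ga})\leq\sum_{g\in\G}y_g.
\]
Since \(B^aQ^{[g]}=Q^{[ga]}\), taking expectations yields \eqref{eq:iso}.

Convergence in law of max-stable vectors with unit Fr\'echet margins
implies weak convergence of their angular measures. Hence, under (i),
\eqref{eq:iso} holds for every finite continuous \(F\in\Hh_1\) depending
on finitely many coordinates. By \eqref{eq:stat}, both sides of
\eqref{eq:iso} are continuous with respect to the seminorm
\(\E{|F(Z)|}\), so it remains to show that these functionals are dense.
Let \(\rho_n\) be the part of the sum \(\rho\) with \(|v|\leq n\). Put
\(f^{(n)}=(f_v)_{|v|\leq n}/\rho_n(f)\), read as zero if \(\rho_n(f)=0\).
The \(\sigma\)-fields \(\sigma(Z^{(n)})\) increase to \(\sigma(Z)\), and
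\(\rho_n(Z)\uparrow1\). Writing
\(\E{F(Z)\mid Z^{(n)}}=\varphi_n(Z^{(n)})\), we obtain
\[
  \rho_n(Z)\varphi_n(Z^{(n)})\longrightarrow F(Z)
  \qquad\text{in }L^1.
\]
Approximating each \(\varphi_n\) by a non-negative continuous function on
the simplex \(\{\rho_n=1\}\) completes the argument.

Finally, assume (ii). Identify homogeneous functionals with functions on
\(\{\rho=1\}\), and form \(L^1\) and \(L^\infty\) with respect to the law
of \(Z\). The families \((p_a)\) with
\(0\leq p_a\leq\one_{\{B^af\neq\zero\}}\) form a convex weak\(^*\)
compact set. By \eqref{eq:load}, the map
\((p_a)\mapsto1-p_\varnothing\in L^\infty\) is affine and weak\(^*\)
continuous. If there is no pointer rule, its image is disjoint from the
weak\(^*\) closed convex set \(\{\psi:\psi\leq1\}\). The Hahn--Banach
theorem then gives \(F\in L^1\) with
\[
  \min_{(p_a)}\E*{\bigl(1-p_\varnothing(Z)\bigr)F(Z)}
  >
  \sup_{\psi\leq1}\E{\psi(Z)F(Z)}.
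\]
As the supremum is finite, \(F\geq0\) and the supremum equals
\(\E{F(Z)}\). For \(p_a(f)=\one_{\{F(f)<F(B^af)\}}\), the expectation on
the left equals the left-hand side of \eqref{eq:iso}. This contradicts
(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:theta}]
(i) Summability follows from \eqref{eq:cluster} with
\(F=\rho\one_{\{S^+=\infty\}}\). Fix a summable realisation of \(Q\) and
\(0<t<\max_gQ_g\). Call \(g\) \emph{high} if \(M(Q^{[g]})>t\), and let
\(c(g)\) be the number of its high children \(ga\), \(a\in\A\). Call a
high vertex a \emph{leaf} if \(c(g)=0\). Since \(\{g:Q_g>t\}\) is finite,
there are finitely many leaves, and every vertex has finitely many high
descendants.

Let \(U\) be a finite non-empty set of high vertices which contains all
leaves and all high children of its elements. It spans a forest, so
\(\sum_{g\in U}c(g)\leq|U|-1\). Such sets exhaust the high vertices, and
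therefore
\[
  1+\sum_{g\in\G}(c(g)-1)^+\leq\#\{\text{leaves}\}.
\]
Integration over \(t\) gives
\[
  \max_{g\in\G}Q_g+\sum_{g\in\G}J^-(Q^{[g]})
  \leq\sum_{g\in\G}J^+(Q^{[g]}).
\]
Now take expectations and use \eqref{eq:cluster}.

(ii) Work under \(\mu\), and define high vertices, \(c(g)\) and leaves
using \(Y\) and \(t=1\). Each high vertex which is not a leaf selects one
high child. It selects the child to which it points if that child is
high, and otherwise its first high child in a fixed order of \(\A\). For
each unselected high child \(ga\) of \(g\), start at \(ga\) and follow
selected children. This descent ends at a leaf because \(f^g\) vanishes
at infinity. Let \(g\) send unit mass to that leaf. In total, \(g\) sends
\((c(g)-1)^+\).

In this situation \(g\) does not point to \(ga\), so \(ga\) points to
\(g\). By induction, every vertex of the descent points to the preceding
one. Thus the pointer of the leaf belongs to \(\A^{-1}\), and \(g\) is
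the first vertex on its pointer path that is entered from an unselected
child. Consequently a leaf receives at most unit mass, and none if its
pointer belongs to \(\A\). By \eqref{eq:mtp} and radial integration,
\[
  \E{J^-(Z)}
  =\int(c(\varnothing)-1)^+\dd\mu
  \leq\mu\{\varnothing\text{ is a leaf},\ s^\varnothing\notin\A\}
  =\E*{J^+(Z)\Bigl(1-\sum_{a\in\A}p_a(Z)\Bigr)}.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Necessity in both parts follows from Proposition~\ref{prop:theta} and
Theorem~\ref{thm:closure}. Assume from now on that \(Z\) vanishes at
infinity and that \(\theta\geq0\).

For a cascade, the kernel \(\Lambda_a(f,\cdot)\) may be taken to be the
law of the following field \(\tilde f\). Draw \(\xi\) from its law biased
by \(\xi_a\), take independent copies \(Z^{(b)}\), \(b\neq a\), of \(Z\),
and set
\begin{equation}
  \tilde f_\varnothing=f_\varnothing/\xi_a,
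  \qquad
  B^a\tilde f=f,
  \qquad
  B^b\tilde f=\tilde f_\varnothing\xi_bZ^{(b)},\quad b\neq a.
  \label{eq:parent}
\end{equation}
Indeed, \eqref{eq:kernel} follows from the substitution
\(r\mapsto r\xi_a\) in the definition of \(\nu\).

Order the alphabet. Call \(f\neq\zero\) a \emph{peak} if
\(f_\varnothing=M(f)\), and then put \(h(f)=\varnothing\). Otherwise let
the \emph{heir} \(h(f)\) be the first letter \(a\) with
\(M(B^af)=M(f)\). Passing to the heir preserves \(M\). If \(f\) vanishes
at infinity, repeated passage to the heir therefore reaches a peak after
finitely many steps. Define
\[
  \chi=\sum_{a\in\A}\Lambda_a\one_{\{h\neq a\}},
  \qquad
  \Nn H=\sum_{a\in\A}\Lambda_a\bigl(\one_{\{h=a\}}H\bigr),
  \qquad
  \Psi=\sum_{k\geq0}\Nn^k\chi.
\]

\emph{Step 1: a killed chain.}
Put \(y=M(f)/f_\varnothing\geq1\). In \eqref{eq:parent}, we have
\(h(\tilde f)=a\) if and only if
\begin{equation}
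  y\xi_a>1,
  \qquad
  y\xi_a>\xi_bM(Z^{(b)})\ \ (b<a),
  \qquad
  y\xi_a\geq\xi_bM(Z^{(b)})\ \ (b>a).
  \label{eq:survive}
\end{equation}
In that case \(M(\tilde f)/\tilde f_\varnothing=y\xi_a\). Given a word,
consider the chain on \([1,\infty)\) which reads its letters in turn,
using fresh variables for each. On reading \(a\), it moves from \(y\) to
\(y\xi_a\) if \eqref{eq:survive} holds and is killed otherwise. Then
\begin{equation}
  \Nn^{k-1}\chi(f)
  =\sum_{|w|=k}
  \Pp_y\{\text{the chain reading }w\text{ is killed at step }k\}.
  \label{eq:killed}
\end{equation}
In particular, \(\Psi\) depends only on \(y\), and has a constant value
\(R\) on peaks. We claim that
\begin{equation}
  \theta=\Pp\{Z\text{ is a peak}\}\,(1-R).
  \label{eq:R}
\end{equation}

For \(v=a_1\cdots a_k\), \(k\geq1\), let \(D_v\) be the set of \(f\) such
that \(h(f)\neq a_1\), \(h(B^{a_1\cdots a_i}f)=a_{i+1}\) for
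\(1\leq i<k\), and \(B^vf\) is a peak. Following heirs below each letter
\(a\neq h(Z)\) with \(B^aZ\neq\zero\) shows that
\[
  M(Z)-\sum_{a\in\A}M(B^aZ)
  =\one_{\{Z\text{ is a peak}\}}-\sum_{a\neq h(Z)}M(B^aZ)
  =\one_{\{Z\text{ is a peak}\}}
   -\sum_{v\neq\varnothing}Z_v\one_{D_v}(Z).
\]
By \eqref{eq:radial} and \(k\) applications of \eqref{eq:kernel},
\[
  \E{Z_v\one_{D_v}(Z)}
  =\Pp\{Z\text{ is a peak}\}\,
  \Pp_1\{\text{the chain reading }a_k\cdots a_1
  \text{ is killed at step }k\}.
\]
Summing over \(v\) proves \eqref{eq:R}. The probability in \eqref{eq:R}
is positive, since it equals
\(\E{Z_v\one_{\{B^vZ\text{ is a peak}\}}}\) for every \(v\), and almost
surely some \(B^vZ\) is a peak. Hence \(R\leq1\), and \(R<1\) if
\(\theta>0\).

\emph{Step 2: the bound \(\Psi\leq R\).}
Regard \(\Psi_n=\sum_{k<n}\Nn^k\chi\) as a function of \(y\). We show by
induction that \(\Psi_n\leq R\), starting from \(\Psi_0=0\). Run the
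chains from \(y\) and from \(1\) with the same variables. Condition
\eqref{eq:survive} is monotone in \(y\), so the chain from \(1\) is
killed no later than the chain from \(y\).

Decompose the terms \eqref{eq:killed} of \(\Psi_n(y)\) according to the
prefix \(w'\) at whose last letter the chain from \(1\) is killed. At
that step the chain from \(y\) is either killed too, which contributes
\(1\), or moves to some \(y'\). In the latter case all continuations of
\(w'\) together contribute \(\Psi_{n-|w'|}(y')\leq R\leq1\). Thus
\(\Psi_n(y)\leq\Psi_n(1)\leq R\).

\emph{Step 3: the pointer rule.}
Choose \(\kappa\geq1\) with \(\kappa R\leq1\), taking \(\kappa>1\) if
\(\theta>0\). Put
\[
  p_a=\one_{\{h=a\}}(1-\kappa\Psi),
  \qquad a\in\A.
\]
By Step~2, \(0\leq p_a(f)\leq\one_{\{B^af\neq\zero\}}\). Since
\(\Psi=\chi+\Nn\Psi\),
\begin{equation}
  \sum_{a\in\A}p_{a^{-1}}
  =\chi+\kappa\Nn\Psi
  =\kappa\Psi-(\kappa-1)\chi,
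  \qquad
  p_\varnothing
  =(1-\kappa R)\one_{\{h=\varnothing\}}+(\kappa-1)\chi\geq0.
  \label{eq:rule}
\end{equation}
So \((p_a)\) is a pointer rule, and Theorem~\ref{thm:closure} gives (ii).

\emph{Step 4: the pointer path stops when \(\theta>0\).}
Let \(g_n=\pi^n(\varnothing)\) in \(\widehat\omega\). By
Lemma~\ref{lem:ext}(ii), this path never backtracks. Until it stops, it
moves away from \(\varnothing\), and its states form a Markov chain.
Call a step from \(g\) to \(ga\) \emph{forward}, and a step from \(g\) to
\(ga^{-1}\) \emph{backward}. Call the latter an \emph{exit} if
\(h(f^{ga^{-1}})\neq a\).

Suppose that the path has made \(n\) steps, and condition on the earlier
states and on \(f=f^{g_n}\). By the definition of the kernels,
\(s^{g_n}\) has the law \(p(f)\), conditioned for \(n\geq1\) on not
pointing back. Let \(C\) be the normalising factor of this conditioning.
The path stops at \(g_n\) with probability
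\(Cp_\varnothing(f)\geq C(\kappa-1)\chi(f)\), and its next step is an
exit with probability at most \(C\chi(f)\). The path stops at most once.
Summing over \(n\), we find that the mean number of exits is at most
\(1/(\kappa-1)\).

Forward steps always lead to the heir. Hence a backward step which is not
an exit cannot be followed by a forward step, since that would be
backtracking. An infinite run of forward steps is also impossible,
because following heirs leads to a peak. A path which never stops must
therefore end in an infinite run of backward steps without exits.

Given \(f^\varnothing=f\), the probability that \(s^\varnothing=a^{-1}\),
that the next field lies in \(\dd\tilde f\), and that the next pointer is
\(b^{-1}\) equals \(\Lambda_a(f,\dd\tilde f)\,p_{b^{-1}}(\tilde f)\). By
iteration and \eqref{eq:rule}, the probability that the first \(n+1\)
steps are backward and the first \(n\) are not exits is
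\[
  \Nn^n\Bigl(\sum_{b\in\A}p_{b^{-1}}\Bigr)(f)
  \leq\kappa\Nn^n\Psi(f)
  =\kappa\sum_{k\geq n}\Nn^k\chi(f)\longrightarrow0.
\]
So almost surely no such infinite run begins at \(\varnothing\). By
Lemma~\ref{lem:ext}(iii), none begins at any vertex of \(V\). The pointer
path stops, and Lemma~\ref{lem:clusters} gives (i).
\end{proof}

The two strict inequalities in Corollary~\ref{cor:brw} rest on a standard
estimate, whose short proof we include.

\begin{lemma}
\label{lem:walk}
Let \((S_k)\) be a random walk with centred normal steps of variance
\(\Delta>0\), started at \(y\geq0\), and let \(\tau=\inf\{k:S_k<0\}\).
Then \(\E{-S_\tau}\) and \(\E{\sum_{k<\tau}e^{-S_k/2}}\) are bounded
uniformly in \(y\).
\end{lemma}

\begin{proof}
Let \(X\) have the law of a step. By recurrence, \(\tau<\infty\) almost
surely. Log-concavity of the normal tail gives
\(\Pp\{X>s+z\mid X>s\}\leq\Pp\{|X|>z\}\) for \(s,z\geq0\). Hence
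\(-S_\tau\) is stochastically dominated by \(|X|\). Moreover,
\[
  (e^{\Delta/8}-1)\,\E*{\sum_{k<\tau\wedge n}e^{-S_k/2}}
  =\E*{e^{-S_{\tau\wedge n}/2}}-e^{-y/2}
  \leq\E*{e^{|X|/2}},
\]
and we let \(n\to\infty\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:brw}]
Put \(\Delta_-=8\log d\) and \(\Delta_+=8\log(2d-1)\). Write
\(\theta(\Delta)\) for the index and \(M_a=M(B^aZ)\). The variables
\(M_a\) are independent and identically distributed. For distinct letters
\(a,b\),
\begin{equation}
  \min(M_a,M_b)\leq J^-(Z)\leq\sum_{a'<b'}\min(M_{a'},M_{b'})
  \label{eq:J}
\end{equation}
whenever \(Z\) is bounded. If \(0<s<1\) and
\(de^{-\Delta s(1-s)/2}\leq1\), then \(\sum_{|v|=n}Z_v^s\) is a
supermartingale, so
\begin{equation}
  \Pp\{M(Z)>x\}\leq x^{-s},\qquad x>0.
  \label{eq:maximal}
\end{equation}

\emph{Step 1: \(\theta\) is finite and continuous on
\((\Delta_-,\infty)\).}
Realise all the models as
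\(Z_v=\exp\{\sqrt\Delta(W_v-\sqrt\Delta|v|/2)\}\), where \(W\) has
independent standard normal edge increments. As a function of
\(\sqrt\Delta\), the supremum \(\sup_{v\in a\T}(W_v-\sqrt\Delta|v|/2)\)
is convex, non-increasing and lower semicontinuous. It is finite at
\(\Delta_-\) by \eqref{eq:maximal} with \(s=1/2\). Thus \(M_a\) is almost
surely continuous on \([\Delta_-,\infty)\). On a compact subset of
\((\Delta_-,\infty)\), the bound \eqref{eq:maximal} holds with a common
\(s>1/2\), and then \(\Pp\{\min(M_a,M_b)>x\}\leq x^{-2s}\). By
\eqref{eq:J}, the variables \(J^-(Z)\) are uniformly integrable there.
Since \(J^+(Z)\leq1\), the assertion follows.

\emph{Step 2: \(\theta(\Delta)\to-\infty\) as
\(\Delta\downarrow\Delta_-\).}
By Fatou's lemma and \eqref{eq:J}, it suffices to show that at
\(\Delta=\Delta_-\) we have \(\Pp\{M_a>x\}\geq cx^{-1/2}\) for
\(x\geq1\), with some \(c>0\). Put
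\[
  H(y)=e^{y/2}\Pp\{M(Z)>e^y\},
  \qquad
  G(y)=\Pp\{M_a>e^y\}.
\]
For \(y<0\) we have \(H(y)=e^{y/2}\). Tilting by \(Z_a^{1/2}\), whose
mean is \(1/d\), gives
\[
  de^{y/2}G(y)=\E{H(y+X)},
\]
where \(X\) is centred normal with variance \(\Delta_-\). For \(y\geq0\),
we have \(\Pp\{M(Z)>e^y\}=1-(1-G(y))^d\) and \(G(y)\leq e^{-y/2}\).
Choose \(C>0\) such that \(1-(1-z)^d\geq dze^{-Cz}\) on \([0,1]\). Then
\[
  H(y)\geq\exp\{-Ce^{-y/2}\}\,\E{H(y+X)},
  \qquad y\geq0.
\]
Iterate this inequality up to the time \(\tau\) of Lemma~\ref{lem:walk}.
Fatou's lemma and Jensen's inequality give
\[
  \log H(y)\geq\E*{\frac{S_\tau}2-C\sum_{k<\tau}e^{-S_k/2}},
\]
which is bounded below uniformly in \(y\geq0\). As
\(G(y)\geq e^{-y/2}H(y)/d\), the required bound follows.

\emph{Step 3: \(\theta(\Delta_+)>0\).}
Let \(\Delta=\Delta_+\). Extend \(Z\) to a field \(\bar Z\) on \(\G\) by
giving \(\log\bar Z\) independent normal increments, with mean
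\(-\Delta/2\) and variance \(\Delta\), along all edges directed away from
\(\varnothing\). We check that \(S(\bar Z)=\sum_g\bar Z_g\) is finite, as
also follows from \cite[Example~1.1]{AIM}. The sums
\(\sum_{|g|=n}\bar Z_g^{1/2}\), \(n\geq1\), form a martingale, so
\(\sup_g\bar Z_g<\infty\) almost surely. There are at most
\(2(2d-1)^n\) elements of length \(n\). Tilting each term by
\(\bar Z_g^{1/2}\) gives, for \(y\geq0\),
\[
  \E*{S(\bar Z)\one_{\{\sup_g\bar Z_g\leq e^y\}}}
  \leq2e^{y/2}\,\E*{\sum_{k<\tau}e^{-S_k/2}}<\infty.
\]
Hence \(S(\bar Z)<\infty\) almost surely. Put \(Q=\bar Z/S(\bar Z)\). The
variogram \(\Delta|g^{-1}h|\) is left invariant, so Gaussian tilting
yields
\[
  \E{F(Q^{[g]})}=\E*{\bar Z_{g^{-1}}\frac{F(Z)}{S(\bar Z)}},
  \qquad F\in\Hh_1.
\]
Summation over \(g\) gives \eqref{eq:cluster}, and
Proposition~\ref{prop:theta}(i) applies.

\emph{Step 4: if there is a pointer rule at \(\Delta\), then
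\(\theta(\Delta')>0\) for all \(\Delta'>\max(\Delta,\Delta_-)\).}
Let \((p_a)\) be such a rule for \(Z\). Let \(\widetilde Z\) be an
independent model with edge variance \(\Delta'-\Delta\). The
coordinatewise product \(Z'=Z\widetilde Z\) has edge variance
\(\Delta'\). Define \(p_a'\in\Hh_0\) by
\(p_a'(Z')=\E{p_a(Z)\mid Z'}\). For \(F\in\Hh_1\), \eqref{eq:stat} gives
\[
  \widetilde F(f):=\E{F(f\widetilde Z)}=\E{F(fB^a\widetilde Z)}.
\]
Thus \eqref{eq:pointer} for \(Z\), \((p_a)\) and \(\widetilde F\) is
exactly \eqref{eq:pointer} for \(Z'\), \((p_a')\) and \(F\). By
Proposition~\ref{prop:theta}(ii),
\[
  \theta(\Delta')\geq\E*{J^+(Z')\sum_{a\in\A}p_a(Z)}.
\]
The sum is positive with positive probability, since otherwise
\eqref{eq:pointer} would give \(d\leq1\). Also
\(\Pp\{J^+(Z')>0\mid Z\}>0\) almost surely, because the first-generation
multipliers of \(\widetilde Z\) are independent of all other multipliers
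and can be arbitrarily small. So \(\theta(\Delta')>0\).

By Steps 1--3, \(\theta\) has a zero \(\Delta_d\in(\Delta_-,\Delta_+)\).
Theorems~\ref{thm:cascade}(ii) and~\ref{thm:closure} give a pointer rule
at \(\Delta_d\). By Step~4, \(\theta>0\) on \((\Delta_d,\infty)\), and
there is no pointer rule at any \(\Delta<\Delta_d\). The same two
theorems now give all the assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
The closed linear span \(\mathcal H\) of the variables \(W_t\) in \(L^2\)
is separable. Choose an orthonormal basis \(X=(X_i)\), identify
\(\mathcal H\) with the corresponding sequence space, and let
\(b_t=(b_{t,i})\) be the coordinate vector of \(W_t\). For a real
sequence \(z=(z_i)\), put
\[
  I(z)=\int_{\mathsf G}\limsup_{n\to\infty}
  \exp\Bigl\{\sum_{i\leq n}z_ib_{t,i}-\frac12\|b_t\|^2\Bigr\}
  \lambda(\dd t).
\]
This is a convex Borel function with values in \([0,\infty]\), and
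\(I(X)=\int Z_t\lambda(\dd t)\) almost surely by Fubini's theorem. The
set \(D=\{I<\infty\}\) is convex. Assume that \(\Pp\{X\in D\}>0\). For
\(x\in\mathcal H\), the Cameron--Martin formula gives
\begin{equation}
  \varphi(x):=\Pp\{X+x\in D\}
  =\E*{\one_D(X)e^{\langle x,X\rangle-\|x\|^2/2}}>0.
  \label{eq:CM}
\end{equation}
In particular, \(\varphi\) is G\^ateaux differentiable, with a gradient
in \(\mathcal H\). Gaussian measures are log-concave \cite{Borell}, and
\(D\) is convex, so \(\log\varphi\) is concave.

By invariance of \(\Gamma\), the map \(b_t\mapsto b_{gt}\) extends to an
affine isometry \(\alpha_g\) of \(\mathcal H\), with \(\alpha_g0=b_g\).
We can write
\[
  \varphi(x)=\Pp\left\{\int_{\mathsf G}
  \exp\{W_t-\|b_t-x\|^2/2\}\lambda(\dd t)<\infty\right\}.
\]
The measure \(\lambda\) is left invariant, and \((W_{gt}-W_g)_t\) has the
law of \(W\). The substitution \(t\mapsto gt\) therefore gives
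\(\varphi(\alpha_gx)=\varphi(x)\).

Fix \(x\) and let \(y=\nabla\varphi(x)\). By log-concavity,
\(\varphi\geq\varphi(x)\) on the segment from \(x\) to \(\alpha_tx\).
Hence \(\langle y,\alpha_tx-x\rangle\geq0\). Since
\(\|\alpha_tx-b_t\|=\|x\|\), it follows that
\[
  \langle y,b_t\rangle\geq-2\|x\|\|y\|,
  \qquad t\in\mathsf G.
\]
Consequently \(I(z-sy)\leq e^{2s\|x\|\|y\|}I(z)\) for all \(z\) and
\(s\geq0\), and so \(\varphi(x-sy)\geq\varphi(x)\). Differentiating at
\(s=0\) gives \(-\|y\|^2\geq0\).

Thus the gradient vanishes everywhere and \(\varphi\) is constant. The
exponentials in \eqref{eq:CM} have mean one and span a dense subspace of
\(L^2(\sigma(X))\). Hence \(\one_D(X)\) is almost surely constant, and
\(\Pp\{X\in D\}=1\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
For \(d=1\), extend the stationary increments of \(W\) to \(\mathbb Z\).
The variables \(Z_n\) are then the Radon--Nikodym derivatives of the
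iterates of an invertible nonsingular transformation, as in \cite{DL}. A
transformation and its inverse have the same dissipative part, so
\(\sum_{n\geq0}Z_n\) and \(\sum_{n\leq0}Z_n\) converge on the same event
up to a null set; see \cite[Chapter~1]{Aaronson}.
Theorem~\ref{thm:group} gives the first assertion.

Now let \(d\geq2\) and fix a letter \(a\). Let \(k(v)\) be the number of
occurrences of \(a\) in \(v\), and let \(n(v)=|v|-k(v)\). We take
\[
  W_v=U_{k(v)}+n(v)X,
\]
where \((U_k)_{k\geq0}\) is a centred Gaussian sequence with stationary
increments and \(U_0=0\), and \(X\) is an independent standard normal
variable. Then \eqref{eq:prefix} holds. With
\(\zeta_k=\exp\{U_k-\Var(U_k)/2\}\), counting words gives
\[
  S^+(Z)=\sum_{k\geq0}\zeta_kA_k\bigl(X+\log(d-1)\bigr),
  \qquad
  A_k(x)=\sum_{n\geq0}\binom{n+k}{n}e^{nx-n^2/2}.
\]
Choose \(c\) with \(\Pp\{X+\log(d-1)<c\}=p\). It suffices to construct
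\(U\) so that, for each fixed \(x\), the series \(\sum_k\zeta_kA_k(x)\)
converges almost surely if \(x<c\) and diverges almost surely if \(x>c\).

\emph{Step 1: the weights.}
Write \(L=\log k\) and \(D=L-\log L+1+x\). We claim that, as
\(k\to\infty\),
\begin{equation}
  \log A_k(x)=g_x(L)+O(\log L),
  \qquad g_x(L)=\frac{D^2}2.
  \label{eq:A}
\end{equation}
For the lower bound, keep the term \(n=\lfloor D\rfloor\leq L\), and use
\(\binom{n+k}n\geq k^n/n!\) and Stirling's formula. For the upper bound,
use \(\binom{n+k}n\leq(e(n+k)/n)^n\) and \(n\log(L/n)\leq L-n\). They
show that the logarithm of the \(n\)-th term is at most
\[
  L+n(D-1)-\Bigl(\frac12-\frac1k\Bigr)n^2.
\]
Summing over \(n\) gives \(\log A_k(x)\leq L+(D-1)^2/2+O(1)\), which
proves \eqref{eq:A}.

\emph{Step 2: the sequence \(U\).}
For \(j\geq0\), put \(L_j=2^{3^j}\) and \(N_j=e^{L_j}\), so that
\(L_{j+1}=L_j^3\). For \(j\geq1\), let \(\lambda_j>0\) solve
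\begin{equation}
  \lambda_j^2-\lambda_j\bigl(\sqrt{2L_j}+\sqrt{2\log j}\bigr)
  =\frac12(L_j-\log L_j+c)^2,
  \label{eq:lambda}
\end{equation}
and put \(m_j=\lceil\lambda_j^2N_{j-1}/L_{j-1}\rceil\). Then
\[
  \lambda_j\sim\frac{L_j}{\sqrt2},
  \qquad
  \log m_j=O(L_j^{1/3}),
  \qquad
  \log m_{j+1}=L_j+O(\log L_j).
\]
Given independent standard normal variables \(\varepsilon_i^j\), define
\[
  Y_k^j=\frac{\varepsilon_{k+1}^j+\cdots+\varepsilon_{k+m_j}^j}
  {\sqrt{m_j}},
  \qquad
  U_k=\sum_{j\geq1}\lambda_j(Y_k^j-Y_0^j).
\]
The \(j\)-th term has variance \(2\lambda_j^2\min(k/m_j,1)\). Thus the
series converges, and \(U\) has stationary increments.

Let \(j\) be large, let \(I_j=\{k:m_j\leq k<m_{j+1}\}\), and write
\(t=k/N_j\) for \(k\in I_j\). Fix \(\delta>0\). The terms of \(U_k\) with
index less than \(j\) have total variance \(O(L_j^{2/3})\). As
\(|I_j|\leq e^{2L_j}\), the probability that their sum exceeds
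\(\delta L_j\) in absolute value somewhere on \(I_j\) is summable in
\(j\).

The terms with index greater than \(j\) form, for \(k\leq m_{j+1}\), a
Gaussian random walk with step variance \(\sigma_j^2\sim2L_j/N_j\). By
the maximal inequality for its exponential martingale, its absolute value
exceeds \(\delta L_j+\delta k\sigma_j^2/2\) for some such \(k\) with
probability at most \(2e^{-\delta^2L_j}\). The Borel--Cantelli lemma now
gives, almost surely and uniformly in \(k\in I_j\),
\begin{equation}
  \log\zeta_k
  =\lambda_j(Y_k^j-Y_0^j)-\lambda_j^2-tL_j+o\bigl((1+t)L_j\bigr).
  \label{eq:zeta}
\end{equation}

\emph{Step 3: the sum over one block.}
For \(k\in I_j\) with \(t\geq e^{-2}\), we have
\(\log k=L_j+O(\log L_j)\). Since \(g_x'(L)\sim L\), \eqref{eq:A} yields
\[
  \log A_k(x)=g_x(L_j)+L_j\log t+o\bigl((1+t)L_j\bigr).
\]
For \(t<e^{-2}\), monotonicity in \(k\) gives
\(\log A_k(x)\leq g_x(L_j)-2L_j+o(L_j)\). The supremum over \(t>0\) of
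\(\max(\log t,-2)-t+\delta(1+t)\) tends to \(-1\) as
\(\delta\downarrow0\). Together with \eqref{eq:zeta}, this shows that,
uniformly on \(I_j\),
\begin{equation}
  \log\bigl(\zeta_kA_k(x)\bigr)
  \leq\lambda_j(Y_k^j-Y_0^j)-\lambda_j^2+g_x(L_j)-L_j+o(L_j).
  \label{eq:block}
\end{equation}
Equality holds up to \(o(L_j)\) on the subset \(I_j'\) where
\(1\leq t\leq1+1/L_j\).

Next, almost surely,
\begin{equation}
  \sqrt{2L_j}-o(1)
  \leq\max_{k\in I_j'}Y_k^j
  \leq\frac1{\lambda_j}\log\sum_{k\in I_j}e^{\lambda_jY_k^j}
  \leq\sqrt{2L_j}+o(1).
  \label{eq:max}
\end{equation}
For the first inequality, the multiples of \(m_j\) in \(I_j'\) give
\(\exp\{L_j-O(L_j^{1/3})\}\) independent standard normal variables. They
all lie below \(\sqrt{2L_j}-\delta\) with probability at most
\[
  \exp\bigl\{-\exp\{\delta\sqrt{2L_j}-O(L_j^{1/3})\}\bigr\},
\]
which is summable. For the last inequality, put
\(\beta_j=\sqrt{2\log m_{j+1}}=\sqrt{2L_j}+o(1)\). For large \(j\) we
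have \(\beta_j\leq\lambda_j\), so
\[
  \Bigl(\sum_{k\in I_j}e^{\lambda_jY_k^j}\Bigr)^{\beta_j/\lambda_j}
  \leq\sum_{k\in I_j}e^{\beta_jY_k^j}.
\]
The right-hand side has mean at most \(e^{\beta_j^2}\). It exceeds
\(e^{\beta_j(\beta_j+\delta)}\) with probability at most
\(e^{-\delta\beta_j}\), which is again summable.

Finally,
\(g_x(L_j)-L_j=\frac12(L_j-\log L_j+c)^2+(x-c)L_j+o(L_j)\). Combining
this with \eqref{eq:lambda}, \eqref{eq:block} and \eqref{eq:max}, we
obtain
\[
  \log\sum_{k\in I_j}\zeta_kA_k(x)
  =\lambda_j\bigl(-Y_0^j-\sqrt{2\log j}\bigr)+(x-c)L_j+o(L_j).
\]
The variables \(Y_0^j\) are independent and standard normal. The two
Borel--Cantelli lemmas give \(\limsup_j(-Y_0^j-\sqrt{2\log j})=0\) almost
surely. Therefore
\[
  \limsup_{j\to\infty}\frac1{L_j}\log\sum_{k\in I_j}\zeta_kA_k(x)=x-c
  \qquad\text{almost surely}.
\]
The series converges for \(x<c\) and diverges for \(x>c\), as required.
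\end{proof}

\end{document}
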